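\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{The Size of a Reusable Forecast\\ for Constrained Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecast is reusable if it is issued without knowing which member of a
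controller family will act on it. For committed linear--quadratic plans, the
conditional mean of the disturbance is enough. We ask how many bits per step are
needed when every controller must come within $\eps\le1/100$ of its optimal
\emph{feedback} cost. Consider horizon $N$, $n$ box-constrained inputs, bounded
data, exogenous disturbances, and a cost Hessian between $I$ and $\kappa I$. For
large $\kappa$ and $n\ge\kappa^2$, the logarithm of the required size is at least
$c\min\{N,\sqrt\kappa\log(1/\eps)\}/\log^2\kappa-C$. It is always at most
$C\min\{N,\sqrt\kappa\log(2Nn)\}\log(2Nn\kappa/\eps)$. In particular, a plant of
polynomial dimension and condition number can require $2^{\Omega(N/\log^2N)}$
bits. The lower bound uses one time-invariant plant, varies only the reference,
and gives the forecaster the true law. It also bounds the dimension of any exact
conditional-mean forecast of a fixed statistic, so calibration cannot remove it.

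Scalar plants behave differently. Suppose the pole has modulus at most one, the
input lies in a bounded interval, and the cost is the sum of a convex input cost
and a convex Lipschitz state cost. Then the size is polynomial in $N$, $1/\eps$,
and the logarithms of the numbers of controllers and disturbance modes, under
arbitrary temporal dependence. Without convexity, scalar plants can again require
$2^{\Omega(N/\log^2N)}$ bits at inverse-polynomial accuracy. The upper bounds
concern information; they do not supply efficient encoders or decoders.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

One forecast often serves many controllers. A wind or demand forecaster does not
know the reference trajectory or cost weights of each user, so it must report
enough about the future for all of them. \citet{preciado2026} describes the
exchange between forecaster and predictive controller by a finite-dimensional
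interface. The forecast estimates the conditional mean of a future statistic, and
the utility of each plan is affine in that mean. That work identifies the
calibration tests under which a committed plan is evaluated without bias across a
family of operating laws. It leaves oracle regret and feedback outside its
certificates.

We ask whether a small reusable interface exists at all once the controller uses
feedback. This question comes before calibration. We therefore give the
forecaster the true law, give both parties unlimited computation, and measure
only how much must be said.

\subsection{A scalar example}
\label{sec:example}
Let $x_{t+1}=x_t+u_t+W_t$ with $|u_t|,|W_t|\le1$, and let the cost be
$\sum_{t\le N}\{(x_{t+1}-r_t)^2+u_t^2\}$. The reference $r\in[-1,1]^N$ is known to
the controller alone. The best committed plan depends on the disturbance law only
through $N$ means. Under feedback, the best first input also depends on whether
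later inputs will saturate, and on when the controller will find out.

Two reusable forecasts are evident: a table of inputs indexed by references, and
a scenario tree. Both have size exponential in $N$. We show that this growth can
be avoided for the scalar plant, and that nearly all of it is unavoidable for
some linear--quadratic plants with many inputs.

\subsection{Contributions and use}
\label{sec:contributions}
Theorem~\ref{thm:main} bounds the forecast size for box-constrained
linear--quadratic feedback from both sides. Suppose the condition number $\kappa$
is large and there are at least $\kappa^2$ inputs. At inverse-polynomial accuracy,
the logarithm of the size is $\min\{N,\sqrt\kappa\}$ up to polylogarithmic factors
in $N$, $n$ and $\kappa$. For any $\eps\le1/100$ and
$N\ge\sqrt\kappa\log(1/\eps)$, it is $\sqrt\kappa\log(1/\eps)$ up to such factors.
Thus the iteration count of accelerated gradient descent is also, to this
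precision, the exponent of the information that feedback requires.

The lower bound does not depend on how the forecast is represented. It applies to
scenario trees and generative models stored in finitely many bits, and to
conditional means of a fixed statistic reported with infinite precision. Such a
mean passes every calibration test. Consequently, no moment interface of
polynomial dimension guarantees near-optimal feedback across the fixed-Hessian
quadratic programs considered by \citet{preciado2026}, even when their
constraints are boxes.

Theorem~\ref{thm:scalar} gives a polynomial-size forecast for scalar plants with
a pole of modulus at most one, interval input constraints, a convex input cost
and a convex Lipschitz state cost. This class includes the example above and
basic inventory and storage models. No Markov property, mixing or conditioning
assumption is needed. The reason is that the Bellman operator is nonexpansive in
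a Hilbert norm on convex functions. Theorem~\ref{thm:nonconvex} shows that
convexity cannot be dropped.

\paragraph{Notation.}
The exogenous history at time $t$ is $H_t$, the forecast is $V_t$, and
$\E_t=\E[\,\cdot\mid H_t]$. A controller model is denoted by $\theta$. Vector
norms are Euclidean, $\log$ is natural, and $c,C$ are positive absolute constants
that may change between statements.

\section{Related Work}
\label{sec:related}

\paragraph{Forecasts for decision classes.}
Decision calibration makes a forecast reliable for a class of one-stage decisions
\citep{zhao2021,kiyani2025}, and \citet{preciado2026} develops it for committed
control plans. \citet{gopalan2024} bound the number of statistics needed to
minimize all convex Lipschitz losses of a scalar prediction. \citet{zhang2026}
characterize when a summary suffices for a given intervention decision. We
measure the size of a summary that must serve a family of multistage decisions.

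\paragraph{Scenario trees and multistage complexity.}
Sampled trees of size exponential in the horizon suffice for planning
\citep{kearns2002,shapiro2006}; Appendix~\ref{app:horizon} adapts that argument.
Lower bounds are known for the sample-average method \citep{reaiche2016} and for
simulator queries in general Markov decision processes \citep{kearns2002}.
Computational hardness goes back to \citet{papadimitriou1985}. Those results do
not bound the size of an arbitrary summary, and we know of no earlier bound of
that kind for linear--quadratic feedback. Nested conditional expectations have
been used to avoid exponential horizon dependence at fixed accuracy
\citep{goldberg2018}, including by unrolling first-order methods
\citep{zhang2025}. Section~\ref{sec:upper} uses the unrolling idea with the
acceleration of \citet{nesterov2004}.

\paragraph{Interactive proofs.}
A prover can certify one entry of an exponentially large table against a short
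random digest of that table. This idea descends from the sum-check protocol
\citep{lund1992} and appears in \citet{raz2009} and \citet{aaronson2006}. Our
network follows the hash-tree protocol of \citet{cormode2011}, in which each
level's hash is disclosed after the prover has committed. We do not claim that
protocol. The new step is to make the honest prover the exact optimum of a
strongly convex, box-constrained quadratic problem with nearly the smallest
possible condition number. The geometric profile of that optimum resembles the
worst-case quadratic of \citet{nesterov2004}.

\paragraph{Contraction and function-class complexity.}
Peeling a composition by Gaussian or Rademacher comparison is standard for neural
networks \citep{bartlett2002}, where avoiding a constant loss per layer removes
exponential dependence on depth \citep{golowich2018}. We apply this method with
the scenario tree as the network and the controller as its input. The contraction
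in Lemma~\ref{lem:contraction} is a control counterpart of the $L_2$ stability of
rarefaction waves \citep{diperna1979}.

\paragraph{Organization.}
Section~\ref{sec:setup} defines interfaces and states the linear--quadratic
theorem. Sections~\ref{sec:lower} and~\ref{sec:upper} prove its lower and upper
bounds. Section~\ref{sec:scalar} treats scalar plants, and
Section~\ref{sec:discussion} states what remains open.

\section{Feedback Control with a Reusable Forecast}
\label{sec:setup}

\subsection{Environments and interfaces}
An \emph{environment} is the law of an increasing sequence of histories
$H_1,\ldots,H_N$. It has finite support, of arbitrary size. The history $H_t$
contains the disturbances $W_1,\ldots,W_t$ and any side information. It is
revealed before the input $u_t$ is chosen, and its law does not depend on the
inputs. A \emph{model} $\theta$ specifies input constraints and a total cost
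$J_\theta(u,W)$. The \emph{regret} of a policy is its expected cost minus the
least expected cost of a feasible policy adapted to $(H_t)$.

\begin{definition}[Reusable interface]
A $B$-bit interface for a family of models has two parts. The forecaster knows
the environment and $H_t$, but not the model, and issues $V_t\in\{0,1\}^B$. The
controller knows the model, $H_t$ and $V_1,\ldots,V_t$, but not the environment,
and chooses a feasible $u_t$. They may share an independent random seed.

A $d$-dimensional \emph{moment interface} instead issues the exact vector
$V_t=\E_t\varphi(H_N)\in\R^d$, for a function $\varphi$ fixed in advance. An
interface has accuracy $\eps$ if its regret is at most $\eps$ for every model in
the family and every environment.
\end{definition}

\subsection{The linear--quadratic family}
Eliminate the states of a linear plant with additive disturbances and quadratic
tracking cost. Up to a term that does not involve the inputs, the cost becomes
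\begin{equation}
 J_\theta(u,W)=\tfrac12u^\top Qu+(r+GW)^\top u,
 \qquad u\in[0,1]^D,\quad W\in[-1,1]^D.
 \label{eq:lq}
\end{equation}
Here each step has $n$ inputs and $n$ disturbance coordinates, and $D=Nn$. The
family consists of all $\theta=(Q,r,G)$ with $I\preceq Q\preceq\kappa I$ and with
entries of $r$ and $G$ bounded by $\kappa$ in absolute value. Let $B^\star$ be the
least number of bits in an interface of accuracy $\eps$ for this family.

The mean of $W$ determines the best committed plan in~\eqref{eq:lq}. Without the
box, its conditional means also determine optimal feedback, by certainty
equivalence \citep{simon1956}. The next theorem describes what happens when
feedback and the box are both present.

\begin{theorem}[Forecast size for constrained linear--quadratic feedback]
\label{thm:main}
For $N,n,\kappa\ge1$ and $0<\eps\le1/100$,
\begin{equation}
 \log(1+B^\star)\le
 C\min\{N,\sqrt\kappa\log(2D)\}\,\log\frac{2D\kappa}{\eps}.
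 \label{eq:main_upper}
\end{equation}
If also $\kappa\ge10369$ and $n\ge\kappa^2$, then
\begin{equation}
 \log(1+B^\star)\ge
 c\,\frac{\min\{N,\sqrt\kappa\log(1/\eps)\}}{\log^2\kappa}-C.
 \label{eq:main_lower}
\end{equation}
Under the same conditions, \eqref{eq:main_lower} holds with $B^\star$ replaced by
the dimension of any moment interface of accuracy $\eps$.
\end{theorem}

\section{A Plant That Requires Large Forecasts}
\label{sec:lower}

\begin{theorem}[One plant and a family of references]
\label{thm:lower}
Let $\beta\ge36$, and put
\[
 m=\lceil2\log_2\beta\rceil,\qquad
 k=\Big\lfloor\frac{N-1}{4m(m+1)}\Big\rfloor,\qquad
 \delta=e^{-3N/\beta}.
\]
Suppose $k\ge1$. There are a time-invariant linear plant with at most $8\beta^4$
inputs in $[0,1]$, a quadratic tracking cost with
$I\preceq Q\preceq(1+8\beta^2)I$, and $2^k$ references with the following
properties.
\begin{enumerate}[leftmargin=*]
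\item Every interface with $B\le2^{k-2}$ has, in some environment, regret at least
$\delta^2/8$ on average over the references.
\item Every moment interface with $d<2^k$ has regret at least $\delta^2/4$ for some
environment and reference.
\end{enumerate}
The references and disturbances have entries bounded by $\beta^2$. Both
statements hold even if the controller is told the environment after its first
input.
\end{theorem}

Taking $\beta=N$ gives constant regret, $O(N^4)$ inputs, $\kappa=O(N^2)$, and size
$2^{\Omega(N/\log^2N)}$. The proof stores an arbitrary table
$F:\{0,1\}^k\to\{0,1\}$ in the disturbance law. The optimal first input for
reference $y$ then reveals $F(y)$.

\subsection{A register network}
\label{sec:network}
Fix integers $m\ge2$, $k\ge1$ and $T\ge4m(m+1)k+1$. The network has layers
$0,\ldots,T$, each a copy of $\F_2^{2m}$. We view a node $z$ as the content of a
register. Step $t$ acts on the bit $i\in\{1,\ldots,2m\}$ with
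$i\equiv t\pmod{2m}$. It joins $z$ in layer $t-1$ to the two nodes of layer $t$
that agree with $z$ outside bit $i$. Each step therefore has in-degree and
out-degree two. A \emph{sweep} is a block of $2m$ steps acting on bits
$1,\ldots,2m$ in order.

An instruction at each step specifies which edges are \emph{allowed}.
\begin{itemize}[leftmargin=*]
\item \emph{Idle} keeps $z_i$. \emph{Add} applies $z_i\leftarrow z_i+z_{i'}$ for a
specified $i'\ne i$. In both cases the allowed edges form a bijection.
\item \emph{Write} allows both edges out of each node with $z_i=0$, and no others.
Every node then has exactly one allowed incoming edge.
\item \emph{Erase} applies $z_i\leftarrow0$.
\end{itemize}

Let $y\in\{0,1\}^k$. At step 1, only the two edges out of the zero register are
allowed. The first $4m(m+1)k$ steps form $k$ \emph{levels} of $2m+2$ sweeps each.
Steps not otherwise specified are idle. Level $j$ proceeds as follows.
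\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The first sweep writes bits $m+1,\ldots,2m$.
\item If $y_j=1$, the second sweep applies $z_i\leftarrow z_i+z_{m+i}$ for
$i\le m$.
\item For $\nu=2m,\ldots,m+1$ in turn, two sweeps perform a \emph{halving}. Its
first step, at a time $s$, is idle. At time $s+1$ the environment announces a
vector $v$, uniform among the nonzero vectors supported on bits $1,\ldots,\nu$ and
independent of the past. If $v_\nu=0$, the first sweep applies
$z_\nu\leftarrow z_\nu+z_{i'}$, where $i'$ is the first index with $v_{i'}=1$. The
second sweep applies $z_i\leftarrow z_i+v_iz_\nu$ for $i<\nu$ and then erases
bit $\nu$.
\end{enumerate}
The additions in a halving are invertible and send $v$ to the $\nu$th unit vector.
A halving is thus a linear map with kernel $\{0,v\}$. The $m$ halvings of level
$j$ clear the second half of the register, and so define a linear map
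$h_j:\F_2^{2m}\to\F_2^m$.

Put $F_0(y)=(F(y),0,\ldots,0)\in\F_2^m$. For $y'\in\{0,1\}^{k-j}$ define
\begin{equation}
 F_j(y')=h_j\bigl(F_{j-1}(0y'),\;F_{j-1}(0y')+F_{j-1}(1y')\bigr).
 \label{eq:hash}
\end{equation}
The last table $F_k$ is a single word, which does not depend on $y$. At step $T$
the only allowed edge is the idle edge at the node $(F_k,0)$.

For a distribution $\pi$ on tables, the environment $\mathcal E_\pi$ draws
$F\sim\pi$, announces it as side information at time 2, and announces the vectors
$v$ as above. Its first history does not depend on $\pi$. We write $\mathcal E_F$
when $\pi$ is a point mass.

The \emph{honest path} writes $F(y)$ at step 1. In level $j$ it writes
$F_{j-1}(0y')+F_{j-1}(1y')$, where $y'=(y_{j+1},\ldots,y_k)$. Each halving also has
a \emph{twin path}. This starts in layer $s$ at the honest node plus $v$ and
follows the instructions. It stays distinct from the honest path until the erase
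step, where the two merge. Its length is $\ell=2m+\nu-1<4m$. Call the nodes and
edges of the honest and twin paths \emph{marked}.

\begin{lemma}[Entry into the marked paths]
\label{lem:network}
All marked edges are allowed. The marked edge at step 1 is determined by $F(y)$,
and those at a step $t\ge2$ by $y$ and $H_t$. An unmarked allowed edge can end at
a marked node only if that node starts a twin path. If a twin path starts in
layer $s$, then, given $H_s$, any fixed node is its starting node with probability
at most $2^{-m}$.
\end{lemma}
\begin{proof}
Suppose the honest path enters level $j$ at $(F_{j-1}(y_jy'),0)$; for $j=1$ it is
there after step 1. After (a) and (b), it holds the argument of $h_j$
in~\eqref{eq:hash}, for either value of $y_j$. It leaves the level at
$(F_j(y'),0)$. By induction it reaches $(F_k,0)$, so its last edge is allowed. The
word written in level $j$ depends only on $F$, $y$ and $h_1,\ldots,h_{j-1}$, and
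twin edges begin at time $s+1$. This proves the first two claims.

A node has more than one allowed incoming edge only at an erase step. There the
only marked node is the honest one, and both of its incoming edges are marked.
Every other marked node after layer 0 has a marked incoming edge, unless it starts
a twin path. This proves the third claim. The last holds because $v$ is uniform on
$2^\nu-1\ge2^m$ vectors.
\end{proof}

\subsection{The plant and its exact optimum}
Take $T=N$ and the parameters of Theorem~\ref{thm:lower}. The input $u_t$ assigns
a flow in $[0,1]$ to each of the $2\cdot4^m\le8\beta^4$ edges of step $t$. The
matrices $S_{\rm in}$ and $S_{\rm out}$ sum these flows over the edges that enter
and leave each node. The plant and cost are
\begin{equation}
 x_t=S_{\rm in}u_t,\quad x_0=0,\qquad
 J=\sum_{t=1}^N\Big\{\tfrac12\|u_t+c_t\|^2
   +\tfrac{\beta^2}2\|S_{\rm out}u_t-x_{t-1}\|^2\Big\}.
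 \label{eq:plant}
\end{equation}
Relabel layer $t$ by a cyclic shift of $t$ bits. Every step then becomes the same
de Bruijn graph, so both matrices are independent of time. Each has norm
$\sqrt2$, which gives $I\preceq Q\preceq(1+8\beta^2)I$.

The offset $c_t$ acts as a vector of edge prices. Define the node potentials
$p_{t-1}=\beta^2(S_{\rm out}u_t-x_{t-1})$ for $1\le t\le N$, and put $p_N=0$. For
an edge $e$ from $z$ to $z'$ at step $t$,
\begin{equation}
 \frac{\partial J}{\partial u_t(e)}=u_t(e)+c_t(e)+p_{t-1}(z)-p_t(z').
 \label{eq:gradient}
\end{equation}
We first construct a flow on the marked edges, and then choose prices that make
it optimal.

\paragraph{Flows.}
Let $a_t$ be the flow on the honest edge, $A_t$ the total flow into the honest
node, and $\psi_t$ the intended potential of that node. Put
$Z_t=\psi_t+\beta A_t$. Start from $a_1=A_1=\psi_1=\delta$, and for $2\le t\le N$
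set
\begin{equation}
 a_t=A_{t-1}+\psi_{t-1}/\beta^2,\qquad \psi_t=\psi_{t-1}+a_t+\tau_t.
 \label{eq:honest}
\end{equation}
The \emph{toll} $\tau_t$ equals $Z_{t-1}/\beta$ at the first step of a halving and
is zero otherwise. On a twin path from layer $s$ to layer $s+\ell$, define flows
$b_t$ and potentials $\chi_t$ by $b_s=0$ and
\begin{equation}
 b_t=b_{t-1}+\chi_{t-1}/\beta^2,\qquad \chi_t=\chi_{t-1}+b_t,
 \qquad s<t\le s+\ell.
 \label{eq:twin}
\end{equation}
These increasing sequences are proportional to $\chi_s$. Choose $\chi_s>0$ so that
$\chi_{s+\ell}=\psi_{s+\ell}$. Finally, put $A_t=a_t+b_t$ at erase steps and
$A_t=a_t$ elsewhere. The definition is not circular, because $\psi_{s+\ell}$ does
not involve the current twin. None of these numbers depends on $F$, $y$ or the
vectors $v$.

\begin{lemma}[Growth and toll bounds]
\label{lem:growth}
All flows $a_t,b_t$ lie in $[0,1]$, and all $\psi_t,\chi_t$ lie in $[0,\beta]$. If a
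halving starts at time $s$, then $2^{-m}\chi_s\le\tau_s\le1$.
\end{lemma}
\begin{proof}
All terms are nonnegative. By~\eqref{eq:honest},
\[
 \psi_t+\beta a_t
 =(1+\beta^{-1}+\beta^{-2})\psi_{t-1}+(1+\beta^{-1})\beta A_{t-1}+\tau_t
 \le(1+2/\beta)Z_{t-1}+\tau_t.
\]
Away from erase steps, $Z_t$ thus grows by a factor at most $1+2/\beta$, or
$1+3/\beta$ when there is a toll. At an erase step the twin adds
$\beta b_{s+\ell}=\beta^{-1}\sum_{t=s}^{s+\ell-1}\chi_t\le\ell\psi_{s+\ell}/\beta$.
No toll occurs in $(s,s+\ell]$, so
\[
 Z_{s+\ell}\le(1+\ell/\beta)(1+2/\beta)^\ell Z_s\le e^{3\ell/\beta}Z_s.
\]
Since $Z_1=(1+\beta)\delta$, we obtain $Z_t\le e^{3t/\beta}\beta\delta\le\beta$ for
all $t$. Hence $a_t\le A_t\le1$, $\psi_t\le\beta$ and $\tau_t\le1$. On a twin path,
$b_t\le A_{s+\ell}$ and $\chi_t\le\psi_{s+\ell}$. Moreover,
\[
 \chi_s\le Z_{s+\ell}\le e^{3(\ell+1)/\beta}Z_{s-1}
 \le e^{12m/\beta}\beta\tau_s\le2^m\tau_s,
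\]
because $12/\beta\le1/3<\frac12\log2$ and $\beta\le2^{m/2}$.
\end{proof}

\paragraph{Prices.}
An edge that is not allowed has price $\beta$. An allowed edge has price
$-\beta^2\delta$ at step 1, price $\tau_t$ at a step $1<t<N$, and price $-\psi_N$ at
step $N$. The vector $c_t$ depends on $y$ only during sweeps (b). It depends on the
environment only during halvings and at step $N$. We can therefore write
$c_t=r_t(y)+w_t$, with a deterministic reference $r_t(y)$ and an exogenous
disturbance $w_t$ determined by $H_t$. Both have entries bounded by $\beta^2$.

\begin{proposition}[The optimal feedback policy]
\label{prop:optimum}
Fix $y$, and suppose $F(y)$ is almost surely constant under $\pi$. Let $u^\star$
put the flows $a_t$ and $b_t$ on the honest and twin edges, and zero elsewhere. In
$\mathcal E_\pi$, the policy $u^\star$ is feasible and adapted. Every feasible
adapted policy $u$ satisfies
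\begin{equation}
 \E J(u)-\E J(u^\star)\ge\tfrac12\E\|u-u^\star\|^2.
 \label{eq:sharp}
\end{equation}
\end{proposition}
\begin{proof}
Lemmas~\ref{lem:network} and~\ref{lem:growth} give adaptedness and feasibility.
Consider the potentials of $u^\star$. In layers $1,\ldots,N-1$, the first
equations in~\eqref{eq:honest} and~\eqref{eq:twin} show that they equal $\psi_t$ at
honest nodes, $\chi_t$ at twin nodes, and zero elsewhere. In layer 0 the potential
is $\beta^2\delta$ at the zero register and zero elsewhere.

We evaluate~\eqref{eq:gradient} at $u^\star$. On a marked edge with $1<t<N$ it
vanishes, by the second equations in~\eqref{eq:honest} and~\eqref{eq:twin} and by
$\chi_{s+\ell}=\psi_{s+\ell}$. On the first honest edge it equals
$\delta-\beta^2\delta+\beta^2\delta-\psi_1=0$. On the last it equals
$a_N-\psi_N+\psi_{N-1}=0$. It also vanishes on the other allowed edge of step 1.

On an edge that is not allowed, the derivative is at least $\beta-p_t(z')\ge0$.
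There remains an unmarked allowed edge with $1<t<N$, where it is at least
$\tau_t-p_t(z')$. By Lemma~\ref{lem:network}, $p_t(z')=0$ unless a twin path starts
at $z'$. At the first step of a halving, Lemmas~\ref{lem:network}
and~\ref{lem:growth} give $\E_tp_t(z')\le2^{-m}\chi_t\le\tau_t$.

Thus $\E_t\nabla_{u_t}J(u^\star)$ is nonnegative and vanishes on the support of
$u_t^\star$. Since $u_t\ge0$ and $u_t-u_t^\star$ is determined by $H_t$, we have
$\E[\nabla J(u^\star)^\top(u-u^\star)]\ge0$. The bound $Q\succeq I$ now
gives~\eqref{eq:sharp}.
\end{proof}

\subsection{Reading the table from the first input}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The input $u_1^\star$ puts flow $\delta$ on one of two fixed edges, according to
$F(y)$. By~\eqref{eq:sharp}, regret is at least
$\frac12\E\|u_1-u_1^\star\|^2$, whatever the controller learns later. For a
randomized interface, apply this conditionally on the seed.

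For the first statement, draw $F$ uniformly and use $\mathcal E_F$. Let $q_y$ be
the conditional probability that $F(y)=1$, given $V_1$ and the seed. The first
input is a function of these and $y$. The expected regret at $y$ is therefore at
least $\delta^2\E[q_y(1-q_y)]$. The entries of $F$ are independent, so their
mutual informations with $V_1$, given the seed, sum to at most $B\log2$. Pinsker's
inequality yields $\sum_y2\E(q_y-\frac12)^2\le B\log2$. The regret averaged over
$F$ and $y$ is thus at least
\[
 \delta^2\Big(\frac14-\frac{B\log2}{2^{k+1}}\Big)\ge\frac{\delta^2}8.
\]
Some table attains at least this average.

For the second statement, let $\xi_F\in\R^d$ be the first forecast in
$\mathcal E_F$. In $\mathcal E_\pi$ it is $\sum_F\pi(F)\xi_F$. Suppose that, for
every $y$, the polytopes $\conv\{\xi_F:F(y)=0\}$ and $\conv\{\xi_F:F(y)=1\}$ are
disjoint. Strictly separating affine functions then define an affine map
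$\R^d\to\R^{2^k}$ whose image meets every open orthant. Since $d<2^k$, this image
lies in a hyperplane $\{x:\lambda^\top x=\lambda_0\}$ with $\lambda\ne0$ and
$\lambda_0\le0$. That hyperplane misses any open orthant whose signs agree with
those of $\lambda$, a contradiction.

Hence, for some $y$, two environments have the same first forecast, with $F(y)=0$
surely in one and $F(y)=1$ surely in the other. Their optimal first inputs are
$\sqrt2\,\delta$ apart. The two regrets therefore sum to at least $\delta^2/2$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:main_lower}]
Take $\beta=\sqrt{(\kappa-1)/8}\ge36$, so that $8\beta^4\le\kappa^2\le n$. Apply
Theorem~\ref{thm:lower} with horizon
$N'=\min\{N,\lfloor\frac\beta{12}\log(1/\eps)\rfloor\}$. If its $k$ is below one,
\eqref{eq:main_lower} is trivial for suitable constants. Otherwise,
\eqref{eq:plant} has the form~\eqref{eq:lq} with $G=\kappa I$ and $W=w/\kappa$,
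after each unused input is given the cost $\frac12u^2$. We have
$\delta^2/8\ge\sqrt\eps/8>\eps$. Accuracy $\eps$ thus requires $B>2^{k-2}$, or
$d\ge2^k$ for a moment interface. Finally, $m\le C\log\kappa$.
\end{proof}

\section{Forecasts from Gaussian Widths}
\label{sec:upper}

\subsection{From width to bits}
For a bounded subset $\mathcal S$ of a Hilbert space, let $\omega(\mathcal S)$ be
the supremum of $\E\max_{f\in\mathcal S'}\langle\Gamma,f\rangle$ over finite
$\mathcal S'\subseteq\mathcal S$. Here $\Gamma$ is standard Gaussian on the span of
$\mathcal S'$. We use three standard facts \citep{vershynin2018}.
\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item $\omega(\conv\mathcal S)=\omega(\mathcal S)$ and
$\omega(\mathcal S_1+\mathcal S_2)\le\omega(\mathcal S_1)+\omega(\mathcal S_2)$.
\item An $L$-Lipschitz map from $\mathcal S$ into a Hilbert space multiplies the
width by at most $L$. This is the Sudakov--Fernique inequality.
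\item If $\mathcal S_1,\ldots,\mathcal S_K$ lie in the ball of radius $R$, then
$\omega(\bigcup_i\mathcal S_i)\le\max_i\omega(\mathcal S_i)+R\sqrt{2\log K}$. This
follows from Gaussian concentration.
\end{enumerate}

\begin{lemma}[Uniform covers]
\label{lem:cover}
Let $\mathcal F$ be a class of functions from a finite set $X$ to $[-R,R]$. Suppose
its restriction to any $M$ points has width at most $\rho\sqrt M$, for every $M$.
For $0<\eta\le R$, the class has a uniform $\eta$-cover whose log-cardinality is at
most $C(1+\rho^2/\eta^2)\log^2(2|X|R/\eta)$.
\end{lemma}
\begin{proof}
Points $x_1,\ldots,x_M$ are $\gamma$-shattered if there are levels $s_i$ such that,
for every sign vector $\sigma$, some $f\in\mathcal F$ has
$\sigma_i(f(x_i)-s_i)\ge\gamma$ for all $i$. The restriction to such points has
width at least $\gamma M\sqrt{2/\pi}$, so $M\le\pi\rho^2/(2\gamma^2)$.
\citet{alon1997} prove that if no more than $d_0\ge1$ points can be
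$\eta/4$-shattered, there is a uniform $\eta$-cover of log-cardinality at most
$Cd_0\log^2(2|X|R/\eta)$. Take $\gamma=\eta/4$.
\end{proof}

\subsection{The condition-number bound}
\begin{proof}[Proof of~\eqref{eq:main_upper}]
Call a quantity polynomial if it is at most $(2D\kappa/\eps)^C$. Put
$\eta=\eps/(100\kappa D^2)$. On the stated domains, $|J_\theta|\le3\kappa D^2$.
Moving every entry of one of $\theta$, $W$ or $u$ by at most $\eta$ changes the cost
by at most $3\kappa D^2\eta=0.03\eps$.

Replace $\theta$ by an entrywise $\eta$-close member of a finite subfamily
$\Theta$. Round $W$ entrywise to one of $K$ grid points, keeping the histories
unchanged. Both $\log|\Theta|$ and $\log K$ are polynomial. It suffices to attain
regret $\eps/2$ in this rounded problem. Appendix~\ref{app:horizon} does so with
$\log B\le CN\log(2D\kappa/\eps)$. We now prove the other bound.

Fix an environment and a model, and give random inputs the inner product
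$\E[u^\top u']$. The function $\E J_\theta$ is $1$-strongly convex and has a
$\kappa$-Lipschitz gradient. Projection onto the feasible adapted policies is
$(\Pi u)_t=\clip_{[0,1]}(\E_tu_t)$. Starting from $u^0=\bar u^0=0$, iterate
\[
 u^{j+1}=\Pi\bigl((I-Q/\kappa)\bar u^j-(r+GW)/\kappa\bigr),\qquad
 \bar u^{j+1}=u^{j+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(u^{j+1}-u^j).
\]
By \citet[Theorem 10.42]{beck2017}, the regret of $u^j$ is at most
$(1-\kappa^{-1/2})^j$ times the sum of the initial regret and
$\frac12\E\|u^0-u^\star\|^2$, where $u^\star$ is optimal. That sum is at most
$7\kappa D^2$. The regret is therefore at most $\eps/4$ after
$j_0=\lceil\sqrt\kappa\log(28\kappa D^2/\eps)\rceil$ iterations.

Let $\mathcal F_{j,i}$ be the class of functions $\theta\mapsto u^j_i$ obtained
from all environments and histories, for a coordinate $i\le D$. Fix $M$ models.
Let $\omega_j$ be the largest width of the restriction of $\mathcal F_{j',i}$ to
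them, over $j'\le j$ and $i\le D$. We bound each operation in an iteration.
\begin{itemize}[leftmargin=*]
\item A coordinate of $\bar u^j$ has width at most $3\omega_j$, by (W1) and (W2).
\item The entries of $I-Q/\kappa$ have modulus at most one. Multiplication by one
of them, model by model, is $1$-Lipschitz. Each row has $D$ entries.
\item A coordinate of $(r+GW)/\kappa$ ranges over at most $K$ functions of
$\theta$, each bounded by $2D$. Its width is at most $2D\sqrt{2M\log K}$, by (W3).
\item Conditional expectation is a convex combination whose weights do not depend
on $\theta$. Clipping is $1$-Lipschitz. Neither increases width.
\end{itemize}
Hence $\omega_{j+1}\le3D\omega_j+2D\sqrt{2M\log K}$. Since $\omega_0=0$, we get
$\omega_j\le(5D)^j\sqrt{2M\log K}$.

By Lemma~\ref{lem:cover}, each $\mathcal F_{j_0,i}$ has a uniform $\eta$-cover whose
log-cardinality is at most $(5D)^{2j_0}$ times a polynomial. For each of the $n$
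inputs at time $t$, the forecaster names a cover element near
$\theta\mapsto u_i^{j_0}$. This is possible because $u^{j_0}$ is adapted. The
controller evaluates that element at its own model and clips the result to
$[0,1]$. Its regret is at most $\eps/4+0.03\eps$, and
$\log B\le C\sqrt\kappa\log(2D)\log(2D\kappa/\eps)$.
\end{proof}

\section{Polynomial Forecasts for Scalar Convex Plants}
\label{sec:scalar}

The preceding argument loses a factor in width at every iteration. For a scalar
convex plant, dynamic programming loses only an additive term at every stage.

\begin{assumption}[Scalar convex family]
\label{ass:scalar}
The family $\Theta$ is finite, and each $W_t$ takes one of $K\ge2$ modes. The
dynamics and cost are
\[
 x_t=\alpha_tx_{t-1}+u_t,\quad u_t\in\mathcal U_t,\qquad
 J_\theta=\sum_{t=1}^N\{f_t(x_{t-1})+g_t(u_t)\}.
\]
The model specifies $x_0\in[-1,1]$. The data $\alpha_t,\mathcal U_t,f_t,g_t$ are
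arbitrary functions of $(\theta,W_t)$, subject to the following conditions. The
pole satisfies $|\alpha_t|\le1$, and $\mathcal U_t\subseteq[-1,1]$ is a nonempty
closed interval. The state cost $f_t$ is convex and $1$-Lipschitz on $[-N,N]$. The
input cost $g_t$ is convex and continuous on $\mathcal U_t$.
\end{assumption}

\begin{theorem}[Polynomial forecast size]
\label{thm:scalar}
Under Assumption~\ref{ass:scalar}, for every $0<\eps\le1$ there is a deterministic
interface of accuracy $\eps$ with
\[
 B\le C\,\frac{N^8\log K}{\eps^2}\,\log^2\frac{2N|\Theta|}{\eps}.
\]
\end{theorem}

\begin{remark}[Additive disturbances and continuous references]
In Section~\ref{sec:example}, take $x_t+u_t$ as the state and $W_{t-1}+u_t$ as the
input. The input interval and both costs then depend on the last observed
disturbance. For a bounded initial state, round the initial state, disturbances
and references to an inverse-polynomial grid. After rescaling,
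Assumption~\ref{ass:scalar} holds with $\log K=O(\log(2N/\eps))$ and
$\log|\Theta|=O(N\log(2N/\eps))$. One forecast of polynomial size therefore serves
all references in that example.
\end{remark}

\subsection{A Hilbert-norm contraction}
The state $x_t$ lies in $I_t=[-t-1,t+1]$. For Lipschitz functions modulo
constants, define the Hilbert norm $\|\Phi\|_t$ by
\begin{equation}
 \|\Phi\|_t^2=\int_{I_t}\Phi'(x)^2\,dx
 =\sup\sum_i\frac{(\Phi(s_i)-\Phi(s_{i-1}))^2}{s_i-s_{i-1}}.
 \label{eq:dirichlet}
\end{equation}
The supremum is over finite increasing sequences in $I_t$. For a fixed model and
mode, the Bellman operator is
\[
 (\mathcal T_t\Phi)(x)=f_t(x)+\min_{u\in\mathcal U_t}
 \{g_t(u)+\Phi(\alpha_tx+u)\},\qquad x\in I_{t-1}.
\]
It preserves convexity, commutes with adding constants, and increases the
Lipschitz constant by at most one.

\begin{lemma}[Contraction of marginal costs]
\label{lem:contraction}
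If $\Phi$ and $\Psi$ are convex and Lipschitz on $I_t$, then
$\|\mathcal T_t\Psi-\mathcal T_t\Phi\|_{t-1}\le\|\Psi-\Phi\|_t$.
\end{lemma}
\begin{proof}
We may assume that $g_t$ is strictly convex. Otherwise add $\eta u^2$, and let
$\eta\downarrow0$ in each finite sum in~\eqref{eq:dirichlet}. Put
$\Delta=\Psi-\Phi$. For $\lambda\in[0,1]$, the function
$\Phi_\lambda=\Phi+\lambda\Delta$ is convex. Let $u_\lambda(s)$ be the unique
minimizer of $g_t(u)+\Phi_\lambda(s+u)$ over $\mathcal U_t$.

Take $s<s'$, with minimizers $u$ and $u'$. If $u'>u$, exchange the two inputs. By
convexity of $\Phi_\lambda$, the sum of the two objectives does not increase, which
contradicts uniqueness. If $s'+u'<s+u$, exchange the two end states, using the
inputs $u'+(s'-s)$ and $u-(s'-s)$. These lie strictly between $u'$ and $u$ and have
the same sum. Convexity of $g_t$ again contradicts uniqueness. Thus
$s\mapsto s+u_\lambda(s)$ is nondecreasing and $1$-Lipschitz. The closed-loop map
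$P_\lambda(x)=\alpha_tx+u_\lambda(\alpha_tx)$ is therefore monotone and
$1$-Lipschitz from $I_{t-1}$ into $I_t$.

Such a map sends the intervals of a partition to nonoverlapping intervals that are
no longer. By~\eqref{eq:dirichlet},
$\|\Delta\circ P_\lambda\|_{t-1}\le\|\Delta\|_t$. The function
$\lambda\mapsto(\mathcal T_t\Phi_\lambda)(x)$ is concave and Lipschitz, with
supergradient $\Delta(P_\lambda(x))$. Hence
\[
 \mathcal T_t\Psi-\mathcal T_t\Phi=\int_0^1\Delta\circ P_\lambda\,d\lambda.
\]
Jensen's inequality, applied to each finite sum in~\eqref{eq:dirichlet}, completes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
The optimal costs-to-go satisfy $\Phi_N^\theta=0$ and
$\Phi_{t-1}^\theta=\E_{t-1}[\mathcal T_t\Phi_t^\theta]$. Each $\Phi_t^\theta$ is
convex and $(N-t)$-Lipschitz. Fix models $\theta_1,\ldots,\theta_M$, allowing
repetitions. Let $\mathcal S_t$ be the set of tuples
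$(\Phi_t^{\theta_i})_{i\le M}$ that arise from all environments and histories. We
view it in the orthogonal sum of $M$ copies of the space
in~\eqref{eq:dirichlet}. Then
\[
 \mathcal S_{t-1}\subseteq\conv\bigcup_{w=1}^K\mathcal T_{t,w}\mathcal S_t,
\]
where $\mathcal T_{t,w}$ applies each model's Bellman operator in mode $w$.

By Lemma~\ref{lem:contraction}, each $\mathcal T_{t,w}$ is $1$-Lipschitz on
$\mathcal S_t$. Its image lies in the ball of radius $N\sqrt{2NM}$. Facts
(W1)--(W3) give
\[
 \omega(\mathcal S_{t-1})\le\omega(\mathcal S_t)+2N^{3/2}\sqrt{M\log K},
 \qquad\text{so}\qquad
 \omega(\mathcal S_t)\le2N^{5/2}\s qrt{M\log K}.
\]

Let $\mathcal C_t$ be the class of all functions
$(\theta,x)\mapsto\Phi_t^\theta(x)-\Phi_t^\theta(0)$ that arise in this way. For
$t<N$ and $x\in I_t$, Cauchy--Schwarz gives
$|\Phi(x)-\Phi(0)|\le\sqrt N\|\Phi\|_t$. By (W2), the restriction of
$\mathcal C_t$ to any $M$ pairs $(\theta_i,x_i)$ has width at most
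\begin{equation}
 2N^3\sqrt{M\log K}.
 \label{eq:scalar_width}
\end{equation}
The functions in $\mathcal C_t$ are bounded by $N^2$.

Put $\eta=\eps/(4N)$. Apply Lemma~\ref{lem:cover} on the product of $\Theta$ with
a grid of $I_t$ of spacing at most $\eta/N$. Naming an element of the resulting
$\eta$-cover takes the stated number of bits. At time $t<N$, the forecaster names
an element near its current function. By linear interpolation, every controller
then knows its own $\Phi_t^\theta$ to within $2\eta$, up to an additive constant.
It observes $W_t$ and minimizes $g_t$ plus this approximation. Each step exceeds
the Bellman minimum by at most $4\eta$. Regret is the expected sum of these
excesses, so it is at most $4N\eta=\eps$.
\end{proof}

The width bound also shows that a comparison of two forecasts at a few operating
conditions carries over to the whole operating law. No restriction on the
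complexity of either forecast is needed.

\begin{corollary}[Validation on sampled operating conditions]
\label{cor:validation}
Under Assumption~\ref{ass:scalar}, fix $t<N$ and a finitely supported law $\mu$ on
$\Theta\times I_t$. Draw $z_1,\ldots,z_M$ independently from $\mu$. With
probability at least $1-\zeta$, simultaneously for all
$\Phi,\widehat\Phi\in\mathcal C_t$,
\[
 \E_\mu|\widehat\Phi-\Phi|
 \le\frac1M\sum_{i=1}^M|\widehat\Phi(z_i)-\Phi(z_i)|
 +CN^3\sqrt{\frac{\log(K/\zeta)}M}.
\]
\end{corollary}
\begin{proof}
By~\eqref{eq:scalar_width}, (W1) and (W2), the class of absolute differences has
width at most $4N^3\sqrt{M\log K}$ on every sample. Its values lie in $[0,2N^2]$.
Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages.
Symmetrization and the bounded-differences inequality give the claim
\citep{bartlett2002}.
\end{proof}

\subsection{Why convexity is needed}
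\begin{theorem}[Scalar plants without convexity]
\label{thm:nonconvex}
Let $m=\lceil\log_2(2N)\rceil$ and $k=\lfloor(N-2)/(4m(m+1))\rfloor$, and suppose
$k\ge1$. There is a family of $2^k$ models with $K\le16N^2$ modes that satisfies
Assumption~\ref{ass:scalar}, except that its $1$-Lipschitz costs $f_t,g_t$ need not
be convex. For this family, every deterministic interface with $B<2^k$ has regret
at least $1/(512N^4)$ for some model and environment.
\end{theorem}
\begin{proof}
Use the network of Section~\ref{sec:network} with $T=N-1$, and index the models by
$y$. The mode is the current vector $v$ once it has been announced in a halving,
the word $F_k$ at step $T$, and zero otherwise. Put $L=4^m<16N^2$, and number the
registers $0,\ldots,L-1$, starting with the zero register. Place register $i$ at
$i/L$ in even layers and at $i/L^2$ in odd layers. The displacement between two
positions in consecutive layers is a multiple of $L^{-2}$, and it determines both
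positions.

Take $x_0=0$, $\alpha_t=1$ and $\mathcal U_t=[-1,1]$. Let $f_t$ be the distance to
the positions of layer $t-1$. For $t<N$, let $g_t$ be the distance to the
displacements of the allowed edges of step $t$, and put $g_N=0$. In
$\mathcal E_F$, following the honest path costs zero.

Round each $x_t$ with $t<N$ to a nearest position. Suppose the realized cost is
below $L^{-2}$. Each rounded displacement is then less than $L^{-2}$ from an
allowed displacement, so it equals one. The rounded states therefore form an
allowed path, which must end with the last honest edge.

If $B<2^k$, two distinct tables have the same first forecast. Choose $y$ where they
differ. The rounded state at time 1 is the same for both tables, so it is unmarked
for at least one. For that table, Lemma~\ref{lem:network} shows that an allowed
path can reach a marked node only by passing through the start of a twin path.
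The rounded state at time $s$ is determined by $H_s$. This event therefore has
probability at most $N2^{-m}\le1/2$. The expected cost is at least
$1/(2L^2)\ge1/(512N^4)$.
\end{proof}

\section{Discussion and Limitations}
\label{sec:discussion}

\paragraph{What the lower bound excludes.}
Theorem~\ref{thm:lower} concerns a forecast issued before the reference is known.
A forecaster that knows the reference can simply announce the optimal input. The
theorem also leaves evaluation certificates intact: the realized cost of one frozen
feedback policy is a single statistic. The expense arises when one forecast must
make an entire family nearly optimal.

\paragraph{Scale of the hard instances.}
Regret is measured with unit input weight. In the constant-regret instance, the
first input cannot be located to within a fixed fraction of its range. Relative to
the full tracking cost, that regret is only inverse polynomial. The plant is
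designed for the proof, and we make no claim about how often such behavior occurs
in applications.

\paragraph{Computation.}
The upper bounds use covers whose construction may take exponential time. They
assume that the forecaster knows the environment. They do not show that the
forecast can be learned efficiently, or that it can take the form of a small
scenario tree.

\paragraph{Open cases.}
The bounds in Theorem~\ref{thm:main} differ by logarithmic factors in the exponent,
and the lower bound assumes $n\ge\kappa^2$. We have not determined the forecast
size for convex plants with a fixed state dimension of at least two and unrestricted
conditioning. The proof of Lemma~\ref{lem:contraction} uses the order of the real
line and does not cover that case.

\section{Conclusion}
A conditional mean is a complete reusable forecast for committed linear--quadratic
plans. With box constraints, feedback and enough inputs, the required size at
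inverse-polynomial accuracy becomes exponential in $\min\{N,\sqrt\kappa\}$, up to
logarithmic factors in the exponent. Exact calibration does not remove this cost.
For the scalar convex plants of Assumption~\ref{ass:scalar}, a polynomial-size
forecast suffices under arbitrary temporal dependence.

\appendix
\section{The Horizon Bound}
\label{app:horizon}
We complete the proof of~\eqref{eq:main_upper} by the sparse-sampling argument of
\citet{kearns2002}, stated for covers. Use the rounded problem of
Section~\ref{sec:upper}, and restrict each input to a grid of spacing at most
$\eta$. This restriction costs at most $0.03\eps$. Define
\[
 \Psi_N(\theta,u_{1:N})=J_\theta(u,W),\qquad
 \Psi_{t-1}(\theta,u_{1:t-1})=\E_{t-1}\min_{u_t}\Psi_t(\theta,u_{1:t}).
\]
These functions are bounded by $R=3\kappa D^2$. Their domains have at most $P$
points, where $\log P$ is polynomial. Put $\gamma=\eps/(8N^2)$ and
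$s=\lceil2R^2\gamma^{-2}\log(4P)\rceil$. By Hoeffding's inequality and a union
bound, any convex combination of such functions is uniformly within $\gamma$ of an
average of $s$ of them.

Let $\mathcal N_t$ be the uniform covering number, at radius $(N-t)\gamma$, of the
functions $\Psi_t$ arising from all environments and histories. Minimization over
$u_t$ is nonexpansive in the uniform norm. Hence $\mathcal N_N\le K$ and
$\mathcal N_{t-1}\le\mathcal N_t^s$. The forecaster can therefore describe $\Psi_t$
to accuracy $N\gamma$ with at most $\lceil s^N\log_2K\rceil$ bits. A controller that
minimizes this description over $u_t$ loses at most $2N\gamma$ per step. Its total
regret is at most $\eps/4+0.03\eps$, and $\log B\le CN\log(2D\kappa/\eps)$.\qed

\end{document}
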